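\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Is the Clipping Trade-off Necessary?\\
Gaussian Quantiles for Averaged SGD under Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

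\begin{document}
\maketitle

\begin{abstract}
Under heavy-tailed noise, unclipped Polyak--Ruppert averaging has the optimal
limiting covariance but polynomial tails, while clipping gives light tails at
the cost of a bias. We show that this trade-off can be removed. We introduce
\emph{budget clipping}, a whole-gradient rule with one scalar state that needs
only an upper bound on the second moment. On smooth strongly convex problems
with finite variance, its averaged iterate satisfies both the classical central
limit theorem and the Gaussian moderate deviation principle, with the efficient
covariance. Hence the error quantiles of a single run of length $N$ equal the
Gaussian ones up to a factor $1+o(1)$, uniformly from the median down to failure
probability $e^{-L_N}$. The stepsizes can be chosen to cover any prescribed
$L_N=o(N)$. In contrast, on one scalar quadratic, every deterministic threshold
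schedule bounded away from zero fails already for $L_N=\log^7N$, even up to
constants. The main tool is a finite-sample martingale inequality. It also gives
sub-Gaussian bounds for projected convex SGD without knowledge of the horizon or
the confidence level.
\end{abstract}

\section{Introduction}

The benchmark for averaged stochastic gradient descent (SGD) is a Gaussian
vector with covariance $H^{-1}\Sigma H^{-1}/N$, where $H$ is the Hessian and
$\Sigma$ is the gradient covariance at the optimum \cite{Ruppert,PJ}. Finite
variance suffices to reach this benchmark at a fixed confidence level. At high
confidence, a few large gradients dominate the error. Clipping removes them, but
under asymmetric noise it also moves the estimator.

Suvorikova et al.\ \cite{Source} quantified this conflict. For linear recursions
with noise-centered clipping and a moment of order $p>2$, they found a window of
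thresholds that preserve the Polyak--Ruppert limit and control large increments.
The window is nonempty when $\log(1/\delta)=o(N^{(p-2)/(2(p-1))})$, and its
endpoints meet at $p=2$. They left open online thresholds, nonlinear recursions,
and whole-gradient clipping. Behind these cases lies one question: can a single
run of SGD match the Gaussian benchmark at every confidence level when the noise
has only a variance?

We show that it can, if the clipping rule remembers what it has let through.
Given any bound $G^2$ on the second moment of the stochastic gradients $g_k$,
start from $b_1=4G^2$ and set
\begin{equation}\label{eq:rule}
 w_k=\frac{b_k}{b_k+\norm{g_k}^2},\qquad h_k=w_kg_k,\qquad
 b_{k+1}=w_kb_k+4G^2 .
\end{equation}
SGD then steps along $-h_k$. The gradient and the budget $b_k$ shrink by the same
factor, and the budget is refilled at a constant rate. We call \eqref{eq:rule}
\emph{budget clipping} (BC).

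On a typical run $b_k$ is of order $kG^2$, so BC barely acts and its bias is
negligible. An outlier spends budget, and later outliers are shrunk more. The
total squared norm passed to the optimizer never exceeds $4G^2N$. By
Cauchy--Schwarz, a deviation of size $G\sqrt{NL}$ therefore needs at least of order
$L$ outliers. Under a fixed law with finite variance, that event has probability
much smaller than $e^{-L}$.

\paragraph{Contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{Gaussian quantiles under finite variance.} Averaged BC-SGD
satisfies the Polyak--Ruppert central limit theorem and the two-sided moderate
deviation principle with the same covariance (Theorem~\ref{thm:main}). The
recursion is nonlinear, the noise is state dependent and may be asymmetric, and
the method uses none of $N$, $\delta$, $H$, $\Sigma$.

\item \textbf{Clipping at every threshold without its bias.} For martingale noise
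and every $\lambda\ge0$, the accumulated error of BC is close to the
\emph{centered} sum of gradients clipped at $\lambda$
(Theorem~\ref{thm:compare}). This bound is finite-sample and dimension-free.
For convex problems it gives the rate $\sqrt{\log(1/\delta)/N}$ at every $N$ and
$\delta$ from one run (Theorem~\ref{thm:convex}).

\item \textbf{Deterministic thresholds do not suffice.} On one fixed quadratic,
Clip-SGD with any deterministic thresholds bounded away from zero either loses
the $N^{-1/2}$ rate or is not sub-Gaussian at $\log(1/\delta)=\log^7N$
(Theorem~\ref{thm:lower}). So the closing of the window at $p=2$ reflects a real
obstruction.
\end{itemize}

\paragraph{Related work.}
Logarithmic confidence bounds for clipped stochastic optimization appear in
\cite{Nazin,Gorbunov,Nguyen}. They are order bounds and do not identify the
efficient covariance. Schedules independent of the horizon and the confidence
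are studied in \cite{Peng}, clipping bias in \cite{Koloskova}, and a conditional
central limit theorem for clipped recursions in \cite{Momentum}. Unclipped
averaged SGD obeys Nagaev-type bounds with a polynomial term \cite{Lou,Source}.
Even for independent sums, the moderate deviation principle requires tail
conditions much stronger than finite variance \cite{Ledoux}.

For the mean of independent scalar observations, the Gaussian constant is
attainable at a prescribed confidence \cite{Catoni,LV}. Estimators valid at many
confidence levels are constructed in \cite{DLLO}, with sharp constants under
bounded kurtosis, and \cite{MN} combines sub-Gaussian deviations with asymptotic
efficiency. These estimators use a whole sample from one distribution. SGD must
commit to each direction at once, and that choice changes the law of the next
gradient.

The closest probabilistic precedent is Shao's theorem that self-normalized sums
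have Gaussian moderate deviations under finite variance \cite{Shao}. Our use of
$\exp(t-ct^2)$ comes from that literature; see \cite{Delyon}. In our argument the
budget replaces the random normalizer by a deterministic bound. The budget
resembles the token bucket of network traffic control, and history-dependent
clipping has been proposed before \cite{AutoClip,UClip}. We are not aware of an
earlier version of \eqref{eq:rule} or of Lemma~\ref{lem:budget}.

\paragraph{Organization.}
Section~\ref{sec:model} states the concentration results.
Section~\ref{sec:convex} applies them to convex problems, Section~\ref{sec:pr}
contains the main theorem, and Section~\ref{sec:thresholds} compares BC with
deterministic thresholds. The proofs are in the appendices.

\section{Problem Setting and Concentration Tools}\label{sec:model}

We minimize a convex function $F$ over a compact convex set $\cX\subset\R^d$ of
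diameter $D$, with minimizer $x^\star$. BC-SGD starts at $x_1\in\cX$ and runs
\begin{equation}\label{eq:sgd}
 x_{k+1}=\Pi_\cX(x_k-\eta_kh_k),\qquad \bar x_N=\frac1N\sum_{k=1}^Nx_k,
\end{equation}
with $h_k$ from \eqref{eq:rule}. The gradients $g_k$ are adapted to a filtration
$(\cF_k)$, and $\E_{k-1}$ denotes expectation given $\cF_{k-1}$. In optimization
statements, $s_k:=\E_{k-1}g_k\in\partial F(x_k)$. The results of this section hold
for any adapted sequence satisfying the next assumption.

\begin{assumption}[second moment]\label{ass:moment}
For every $k$, $\E_{k-1}\norm{g_k}^2\le G^2$ almost surely, where $G>0$.
\end{assumption}

Write $\ell_\delta=\log(4/\delta)$ for $\delta\in(0,1)$, and let $\clip_\lambda$
be the projection onto the centered Euclidean ball of radius $\lambda\ge0$. Put
\[
 z_k=h_k-s_k,\qquad u_k^\lambda=\clip_\lambda(g_k)-\E_{k-1}\clip_\lambda(g_k).
\]
Thus $z_k$ is the error of BC, including its bias, while $u_k^\lambda$ is a bounded
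martingale difference. Unless stated otherwise, $C$ denotes an absolute constant.

\subsection{The budget inequality}

\begin{lemma}[budget inequality]\label{lem:budget}
Let Assumption~\ref{ass:moment} hold and let $1\le j\le n$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item On every sample path,
$\sum_{k\le n}\norm{h_k}^2\le\sum_{k\le n}w_k\norm{g_k}^2\le4G^2n$.
\item If $Y_k$ is real and adapted, and $\varphi_k$ is finite and predictable with
$\varphi_k\ge\max\{1/2,\E_{k-1}e^{Y_k}\}$, then
\[
 \E\exp\Bigl(\sum_{k=j}^n(w_kY_k-\log\varphi_k)\Bigr)\le\frac{2n}{j}.
\]
\end{enumerate}
\end{lemma}

Without the weights, the expectation in (ii) is at most one. Inserting them costs
only a constant on each dyadic block, although $w_k$ and $Y_k$ may be arbitrarily
dependent.

\subsection{Comparison with centered clipping}

\begin{theorem}[one rule, every threshold]\label{thm:compare}
Let Assumption~\ref{ass:moment} hold, and let $v_k$ be predictable with
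$\norm{v_k}\le1$. Suppose $\lambda\ge0$ and $\beta\in(0,1]$ satisfy
\begin{equation}\label{eq:tail}
 \E_{k-1}\ip{v_k}{g_k-\clip_\lambda(g_k)}^2\le\beta^2G^2,\qquad k\le N.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:compare}
 \Bigl|\sum_{k=1}^N\ip{v_k}{z_k-u_k^\lambda}\Bigr|
 \le CG\sqrt{\frac{N\ell_\delta}{\log(e/\beta)}}+\lambda\log_2\frac{4N}{\delta}.
\end{equation}
In particular, the choice $\lambda=0$, $\beta=1$ is always allowed and gives
\begin{equation}\label{eq:subg}
 \Bigl|\sum_{k=1}^N\ip{v_k}{z_k}\Bigr|\le CG\sqrt{N\ell_\delta}.
\end{equation}
\end{theorem}

\begin{corollary}[exact Gaussian term]\label{cor:gauss}
If also $\E_{k-1}\ip{v_k}{g_k-s_k}^2\le\sigma^2$ for all $k\le N$, then with
probability at least $1-\delta$,
\begin{equation}\label{eq:gauss}
 \Bigl|\frac1N\sum_{k=1}^N\ip{v_k}{z_k}\Bigr|\le
 \sigma\sqrt{\frac{2\ell_\delta}{N}}
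 +CG\sqrt{\frac{\ell_\delta}{N\log(e/\beta)}}+C\lambda\frac{\log(4N/\delta)}{N}.
\end{equation}
\end{corollary}

The usual bound for clipping at $\lambda$ has a bias term that does not decrease
with $N$ \cite[Section~2.2]{Source}. In \eqref{eq:gauss} the bias is replaced by a
small multiple of $\sqrt{\ell_\delta/N}$. Moreover, $\lambda$ appears only in the
analysis, so it can be chosen separately for each $N$ and $\delta$.

\section{Finite-Sample Optimization Guarantees}\label{sec:convex}

\begin{theorem}[BC-SGD on a convex problem]\label{thm:convex}
Let Assumption~\ref{ass:moment} hold and let $\eta_k=D/(2G\sqrt k)$. For every $N$
and $\delta$, with probability at least $1-\delta$,
\begin{equation}\label{eq:convex}
 F(\bar x_N)-F(x^\star)\le CDG\sqrt{\ell_\delta/N}.
\end{equation}
Suppose in addition that $\Cov(g_k\mid\cF_{k-1})\preceq\sigma^2I$ and
$\E_{k-1}(\norm{g_k}-\lambda)_+^2\le\beta^2G^2$ for all $k$, with $\beta\in(0,1]$.
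Then, with probability at least $1-\delta$,
\[
 F(\bar x_N)-F(x^\star)\le\frac{3DG}{\sqrt N}+D\sigma\sqrt{\frac{2\ell_\delta}{N}}
 +CDG\sqrt{\frac{\ell_\delta}{N\log(e/\beta)}}+CD\lambda\frac{\log(4N/\delta)}N .
\]
\end{theorem}

The rate \eqref{eq:convex} is obtained in \cite[Section~3.1]{Source} with a
threshold of order $G\sqrt{N/\ell_\delta}$, so a change of $\delta$ requires a new
run. With a threshold of order $G\sqrt N$, the same analysis gives
$\ell_\delta/\sqrt N$. BC attains the square root at each confidence level with
the same iterates.

\section{Polyak--Ruppert Asymptotics}\label{sec:pr}

\begin{assumption}[regularity]\label{ass:pr}
The function $F$ is differentiable and $\mu$-strongly convex, $x^\star$ is interior
to $\cX$, and $\nabla F(x)=H(x-x^\star)+O(\norm{x-x^\star}^2)$ near $x^\star$, with
$H=H^\top\succeq\mu I$. The oracle is $g_k=g(x_k,\xi_k)$, where the $\xi_k$ are
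i.i.d.\ and $\xi_k$ is independent of $\cF_{k-1}$. For $x\in\cX$,
\[
 \E g(x,\xi)=\nabla F(x),\qquad \E\norm{g(x,\xi)}^2\le G^2,\qquad
 \lim_{x\to x^\star}\E\norm{g(x,\xi)-g(x^\star,\xi)}^2=0 .
\]
Finally, $\Sigma:=\Cov g(x^\star,\xi)\succ0$.
\end{assumption}

\begin{assumption}[stepsizes]\label{ass:steps}
The deterministic steps $\eta_k>0$ are nonincreasing. The sequence $a_k:=k\eta_k$
is nondecreasing, $a_k\to\infty$, and $a_k^5/k\to0$.
\end{assumption}

Call a sequence $L_N\ge1$ \emph{admissible} if $a_N^5L_N/N\to0$. Let
$Q_{1-\delta}$ denote the $(1-\delta)$-quantile.

\begin{theorem}[Gaussian quantiles under finite variance]\label{thm:main}
Let Assumptions~\ref{ass:pr} and~\ref{ass:steps} hold, and let $(L_N)$ be
admissible. Put $\Gamma=H^{-1}\Sigma H^{-1}$, $Z\sim\mathcal N(0,\Gamma)$, and
$Z_N=\sqrt N(\bar x_N-x^\star)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $Z_N\Longrightarrow Z$.
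\item Suppose $L_N\to\infty$, and let $\mathcal I(y)=\frac12y^\top\Gamma^{-1}y$. For
every Borel set $B\subseteq\R^d$,
\[
 -\inf_{B^\circ}\mathcal I
 \le\liminf_{N\to\infty}\frac{\log\Pp(Z_N\in\sqrt{L_N}\,B)}{L_N}
 \le\limsup_{N\to\infty}\frac{\log\Pp(Z_N\in\sqrt{L_N}\,B)}{L_N}
 \le-\inf_{\overline B}\mathcal I .
\]
\item For every norm $\norm{\cdot}_*$ on $\R^d$,
\[
 \sup_{e^{-L_N}\le\delta\le1/2}
 \left|\frac{Q_{1-\delta}(\norm{Z_N}_*)}{Q_{1-\delta}(\norm{Z}_*)}-1\right|
 \longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

The limits do not involve $G$, so a crude bound on the second moment costs nothing
to first order. The rate of convergence does depend on $G$ and on the tail of the
noise. We do not claim that it is uniform over all laws with a given variance.

\paragraph{Range of confidence levels.}
The steps $\eta_k=\log(ek)/k$ cover every $L_N=o(N/\log^5N)$. Any prescribed
$1\le L_N=o(N)$ is covered by $\eta_k=\min_{j\le k}\gamma_j/j$, where
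$\gamma_j=\inf_{n\ge j}(n/L_n)^{1/10}$. Indeed, $\gamma_j$ increases to infinity,
hence so does $a_k$, and $a_N\le\gamma_N$.

\paragraph{Sharpness.}
On a quadratic with additive Gaussian noise, $N$ oracle calls are equivalent to
$N$ observations from $\mathcal N(x^\star,\Gamma)$. Any test between two minimizers
at distance $2t/\sqrt N$ in the $\Gamma^{-1}$-norm errs under one of them with
probability at least $\Pp(\mathcal N(0,1)>t)$. Thus no method improves the
exponent in (ii) uniformly in $x^\star$.

The theorem follows from a linearization whose leading term is a sum of
\emph{bounded} independent vectors. For fixed $\lambda$, let
$u_k^\star=\clip_\lambda(g(x^\star,\xi_k))-\E\clip_\lambda(g(x^\star,\xi))$.

\begin{proposition}[linearization]\label{prop:linear}
Under Assumptions~\ref{ass:pr} and~\ref{ass:steps}, for every $\eps>0$ there is
$\lambda_0$ with the following property. For each $\lambda\ge\lambda_0$, each
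admissible $(L_N)$, and all sufficiently large $N$,
\[
 \Pp\Bigl(\Bigl\|NH(\bar x_N-x^\star)+\sum_{k=1}^Nu_k^\star\Bigr\|
 >\eps\sqrt{NL_N}\Bigr)\le e^{-L_N}.
\]
\end{proposition}

\section{When Is a Threshold Enough?}\label{sec:thresholds}

\paragraph{Higher moments.}
Suppose $\E_{k-1}\norm{g_k}^p\le G_p^p$ for some $p>2$, and define
\[
 \rho=\frac{\log(4N/\delta)}{\sqrt{N\ell_\delta}},\qquad
 \beta^p=(G_p/G)^p\rho^{p-2},\qquad \lambda=\frac{G\beta}{\rho}.
\]
Then \eqref{eq:tail} holds, because $G_p^p/\lambda^{p-2}=\beta^2G^2$. If
$\beta\le1$, the last term of \eqref{eq:gauss} equals
$CG\beta\sqrt{\ell_\delta/N}$ and is absorbed by the middle term. For
$G\asymp\sigma$, the Gaussian term therefore dominates once $(G_p/G)^p\rho^{p-2}$
is small. For $\delta\le1/N$ we have $\rho\asymp\sqrt{\ell_\delta/N}$, and this is
the boundary found in \cite[Section~5]{Source} for a threshold tuned to $N$,
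$\delta$, $p$, and $G_p$. BC reaches it without these parameters. Its relative
correction in \eqref{eq:gauss} decays only logarithmically, whereas the tuned
threshold has a polynomial one.

\paragraph{The endpoint $p=2$.}
Here a deterministic schedule cannot serve even two nearby confidence levels.

\begin{theorem}[failure of deterministic thresholds]\label{thm:lower}
Fix $\lambda_{\min}>0$ and steps satisfying Assumption~\ref{ass:steps} with
$\eta_1\le1$. There is a scalar quadratic problem satisfying
Assumption~\ref{ass:pr} with the following property. Run \eqref{eq:sgd} from
$x_1=x^\star$ with $h_k=\clip_{\lambda_{N,k}}(g_k)$, for any deterministic array
$\lambda_{N,k}\in[\lambda_{\min},\infty]$. Then, for every $C_0>0$ and all
sufficiently large $N$,
\[
 \Pp\bigl(|\bar x_N-x^\star|>C_0\sqrt{L/N}\bigr)>e^{-L}
 \quad\text{for at least one } L\in\{1,\log^7N\}.
\]
\end{theorem}

This covers unclipped SGD, fixed thresholds, thresholds that depend on the
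horizon, and deterministic online thresholds. On the same problem and with the
same steps, BC-SGD has the Gaussian quantiles throughout every admissible range.

\section{Conclusion}

Efficiency and high confidence are compatible for averaged SGD under finite
variance. A deterministic threshold must be large to avoid bias and small to
resist repeated outliers. A budget meets both requirements, because it tightens
only after outliers have occurred. Our results use a bounded domain and a known
bound on the second moment. Some knowledge of scale is needed for sub-Gaussian
guarantees that are uniform over both laws and confidence levels \cite{DLLO}. It
remains open whether a rule of this kind can have polynomially small corrections
when $p>2$.

\appendix
\section*{Guide to the Appendices}

\begin{center}
\begin{tabular}{ll}
\toprule
Appendix & Contents\\
\midrule
\ref{app:conc} & Lemma~\ref{lem:budget}, Theorem~\ref{thm:compare}, and Corollary~\ref{cor:gauss}.\\
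\ref{app:convex} & Theorem~\ref{thm:convex}.\\
\ref{app:pr} & Proposition~\ref{prop:linear} and Theorem~\ref{thm:main}.\\
\ref{app:lower} & Theorem~\ref{thm:lower}.\\
\bottomrule
\end{tabular}
\end{center}

Besides elementary probability, we use two published results.
\begin{itemize}[leftmargin=*]
\item \emph{Freedman's inequality} \cite{Freedman}. If real martingale differences
are bounded in absolute value by $b$ and their conditional variances sum to at
most $V$, then their sum exceeds $\sqrt{2Vx}+2bx/3$ with probability at most
$e^{-x}$.
\item \emph{Moderate deviations for bounded sums} \cite[Theorem~3.7.1]{DZ}. Let $X_k$
be i.i.d., bounded, and centered, with covariance $S\succ0$. If $L_N\to\infty$ and
$L_N/N\to0$, then $(NL_N)^{-1/2}\sum_{k\le N}X_k$ satisfies the large deviation
principle with speed $L_N$ and rate $\frac12y^\top S^{-1}y$.
\end{itemize}

\section{Proofs of the Concentration Results}\label{app:conc}

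\subsection{Proof of Lemma~\ref{lem:budget}}

Let $c_0=0$ and $c_k=w_kb_k>0$, so that $b_k=c_{k-1}+4G^2$. Since
$w_k\norm{g_k}^2=b_k-c_k$, summation gives
\begin{equation}\label{eq:conserve}
 c_n+\sum_{k=1}^nw_k\norm{g_k}^2=4G^2n .
\end{equation}
As $w_k\le1$, this proves (i).

For (ii), convexity gives $e^{wy}\le we^y+1-w$ for $w\in[0,1]$. Since
$(1-w_k)/w_k=\norm{g_k}^2/b_k$,
\[
 \frac{e^{w_kY_k}}{c_k}\le\frac1{b_k}\Bigl(e^{Y_k}+\frac{\norm{g_k}^2}{b_k}\Bigr).
\]
The budget $b_k$ is predictable. Using $\varphi_k\ge1/2$ and $1+x\le(1-x)^{-1}$ for
$0\le x<1$, we get
\begin{equation}\label{eq:onestep}
 \E_{k-1}\frac{e^{w_kY_k}}{c_k}
 \le\frac{\varphi_k}{b_k}\Bigl(1+\frac{2G^2}{b_k}\Bigr)
 \le\frac{\varphi_k}{b_k-2G^2}=\frac{\varphi_k}{c_{k-1}+2G^2}.
\end{equation}
Let $y_k=\E(c_k+2G^2)^{-1}$, so $y_0=1/(2G^2)$. Taking $Y_k=0$ and $\varphi_k=1$ in
\eqref{eq:onestep} gives $\E c_k^{-1}\le y_{k-1}$. The map $x\mapsto x/(1+2G^2x)$ is
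increasing and concave, so Jensen's inequality yields
$y_k\le y_{k-1}/(1+2G^2y_{k-1})$. Hence $y_{j-1}\le1/(2G^2j)$.

Now let $M_n$ be the exponential in (ii). Applying \eqref{eq:onestep} for
$k=n,n-1,\ldots,j$ gives $\E[M_n/c_n]\le y_{j-1}$. By \eqref{eq:conserve},
$c_n\le4G^2n$, and therefore $\E M_n\le2n/j$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

Let $r_k=g_k-\clip_\lambda(g_k)$, so $\norm{r_k}\le\norm{g_k}$. Then
\begin{equation}\label{eq:split}
 z_k-u_k^\lambda=(w_kr_k-\E_{k-1}r_k)-(1-w_k)\clip_\lambda(g_k).
\end{equation}

\paragraph{The total shrinkage.}
Apply Lemma~\ref{lem:budget}(ii) with $Y_k=-\log2$, $\varphi_k=1/2$, $j=1$, and
$n=N$. It gives $\E\,2^{\sum_{k\le N}(1-w_k)}\le2N$. Thus
$\sum_{k\le N}(1-w_k)\le\log_2(4N/\delta)$ with probability at least $1-\delta/2$.
On this event, the last term of \eqref{eq:split} contributes at most
$\lambda\log_2(4N/\delta)$.

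\paragraph{The part above the threshold.}
Put $\kappa=\log(e/\beta)\ge1$ and note that $\beta\kappa\le1$. For all real $t$,
\[
 \exp\bigl(t-t^2/(4\kappa)\bigr)\le1+t+e^\kappa t^2 .
\]
For $t\le1$ this follows from $e^t\le1+t+t^2$. For $t>1$ it holds because the left
side is at most $e^\kappa$.

Fix $\theta\in\R$ and set
\[
 t_k=\theta\ip{v_k}{r_k},\qquad Y_k=t_k-\frac{t_k^2}{4\kappa},\qquad
 \varphi_k=\exp\Bigl(\E_{k-1}t_k+\frac{e\theta^2G^2}{\kappa}\Bigr).
\]
By \eqref{eq:tail} and $e^\kappa\beta^2=e\beta\le e/\kappa$, we have
$\E_{k-1}e^{Y_k}\le\varphi_k$. Also $|\E_{k-1}t_k|\le|\theta|\beta G\le q$, where
$q=|\theta|G/\sqrt\kappa$. Hence $\varphi_k\ge\exp(-q+eq^2)\ge1/2$.

Split $\{1,\ldots,N\}$ into the blocks $J_i=\{k:n_i/2<k\le n_i\}$, where
$n_i=2^{-i}N$ and $i\ge0$. Let $S_i=\sum_{k\in J_i}\ip{v_k}{w_kr_k-\E_{k-1}r_k}$.
Lemma~\ref{lem:budget}(i) gives $\sum_{k\in J_i}w_kt_k^2\le4\theta^2G^2n_i$, so
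\[
 \sum_{k\in J_i}(w_kY_k-\log\varphi_k)\ge\theta S_i-(1+e)\theta^2G^2n_i/\kappa .
\]
Lemma~\ref{lem:budget}(ii) now yields
$\E e^{\theta S_i}\le4\exp(4\theta^2G^2n_i/\kappa)$. By Chernoff's bound,
\[
 \Pp\bigl(|S_i|>4G\sqrt{n_ix/\kappa}\bigr)\le8e^{-x},\qquad x>0 .
\]
For block $i$ take $x=\log(2^{i+5}/\delta)\le(i+5)\ell_\delta/2$. The failure
probabilities sum to at most $\delta/2$. Since $\sum_i2^{-i/2}\sqrt{i+5}<\infty$,
outside these events $\sum_i|S_i|\le CG\sqrt{N\ell_\delta/\kappa}$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

We have $u_k^\lambda=(g_k-s_k)-(r_k-\E_{k-1}r_k)$. So $\ip{v_k}{u_k^\lambda}$ has
conditional variance at most $(\sigma+\beta G)^2$, and it is bounded by
$2\lambda$. By Freedman's inequality, with probability at least $1-\delta/2$,
\[
 \Bigl|\sum_{k\le N}\ip{v_k}{u_k^\lambda}\Bigr|
 \le(\sigma+\beta G)\sqrt{2N\ell_\delta}+\tfrac43\lambda\ell_\delta .
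\]
Add \eqref{eq:compare} at level $\delta/2$ and use $\beta\le\kappa^{-1/2}$. \qed

\section{Proof for Convex Optimization}\label{app:convex}

Nonexpansiveness of the projection gives
\[
 \ip{h_k}{x_k-x^\star}\le
 \frac{\norm{x_k-x^\star}^2-\norm{x_{k+1}-x^\star}^2}{2\eta_k}
 +\frac{\eta_k}2\norm{h_k}^2 .
\]
Since the steps are nonincreasing, the first terms sum to at most
$D^2/(2\eta_N)=DG\sqrt N$. Summation by parts and Lemma~\ref{lem:budget}(i) give
$\sum_{k\le N}\eta_k\norm{h_k}^2\le4G^2\sum_{k\le N}\eta_k\le4DG\sqrt N$. By
convexity of $F$,
\[
 F(\bar x_N)-F(x^\star)\le\frac{3DG}{\sqrt N}+\frac DN\sum_{k=1}^N\ip{v_k}{z_k},
 \qquad v_k=\frac{x^\star-x_k}{D}.
\]
The two claims of Theorem~\ref{thm:convex} follow from \eqref{eq:subg} and
\eqref{eq:gauss}. \qed

\section{Polyak--Ruppert Asymptotics: Proofs}\label{app:pr}

In this appendix, $C$ may depend on the problem and the steps, but not on $N$, $n$,
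$\delta$, $\eps$, or $\lambda$. Write $e_k=x_k-x^\star$. Fix $k_1$ such that
$\eta_k\norm H\le1$ and $\mu a_k\ge2$ for all $k\ge k_1$.

\subsection{The last iterate}

\begin{lemma}\label{lem:last}
For $n\ge k_1$, with probability at least $1-\delta$,
$\norm{e_{n+1}}\le C\eta_n\sqrt{n\ell_\delta}$.
\end{lemma}

\begin{proof}
Let $\alpha=G\eta_n\sqrt n$ and $f_k=(\norm{e_k}^2+\alpha^2)^{1/2}$.
Nonexpansiveness of the projection and concavity of the square root give
\[
 f_{k+1}\le f_k-\eta_k\frac{\ip{h_k}{e_k}}{f_k}+\frac{\eta_k^2\norm{h_k}^2}{2\alpha}.
\]
By strong convexity, $\ip{s_k}{e_k}/f_k\ge\mu\norm{e_k}^2/f_k\ge\mu(f_k-\alpha)$.
Hence
\[
 f_{k+1}-\alpha\le(1-\mu\eta_k)(f_k-\alpha)-\eta_k\frac{\ip{z_k}{e_k}}{f_k}
 +\frac{\eta_k^2\norm{h_k}^2}{2\alpha}.
\]
For $k_1\le k\le n$ let $\tau_k=\prod_{i=k+1}^n(1-\mu\eta_i)$. Since
$0\le1-\mu\eta_i\le1-2/i\le(1-1/i)^2$, we have $\tau_k\le(k/n)^2$. Also
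$\eta_k\le\eta_nn/k$. Thus $\eta_k\tau_k\le\eta_n$ and $\eta_k^2\tau_k\le\eta_n^2$.
Unrolling from $k_1$ gives
\[
 f_{n+1}-\alpha\le\frac{Dk_1^2}{n^2}+\eta_n\sum_{k=k_1}^n\ip{v_k}{z_k}
 +\frac{\eta_n^2}{2\alpha}\sum_{k=1}^n\norm{h_k}^2,\qquad
 v_k=-\frac{\eta_k\tau_k}{\eta_n}\,\frac{e_k}{f_k}.
\]
The $v_k$ are predictable with norm at most one, so \eqref{eq:subg} bounds the
middle term. The last term is at most $2\alpha$ by Lemma~\ref{lem:budget}(i). The
first is at most $C\alpha$ because $\eta_n\ge a_1/n$.
\end{proof}

\subsection{The averaging weights}

The following representation is that of Polyak and Juditsky \cite{PJ}. Set
$P_{N+1}=0$, and for $k\le N$ let
\[
 P_k=H+(I-\eta_kH)P_{k+1},\qquad W_k=\eta_kP_{k+1}.
\]
These matrices are polynomials in $H$. Suppose a sequence satisfies
$m_{k+1}=(I-\eta_kH)m_k-\eta_ky_k$ for $j\le k\le N$. Then
$Hm_k=P_km_k-P_{k+1}m_{k+1}-W_ky_k$, and so
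\begin{equation}\label{eq:identity}
 H\sum_{k=j}^Nm_k=P_jm_j-\sum_{k=j}^NW_ky_k .
\end{equation}

\begin{lemma}\label{lem:weights}
If $\eta_k\norm H\le1$, the eigenvalues of $W_k$ are at least
$1-\exp(-\mu a_N(1-k/N))\ge0$. If also $\mu a_k\ge2$, they are at most
$1+2/(\mu a_k)\le2$.
\end{lemma}

\begin{proof}
Let $\nu\ge\mu$ be an eigenvalue of $H$, and put
$\pi_j=\prod_{i=k+1}^{j-1}(1-\eta_i\nu)$. The corresponding eigenvalue of $W_k$ is
\[
 \omega=\eta_k\nu\sum_{j=k+1}^N\pi_j
 =\sum_{j=k+1}^N\frac{\eta_k}{\eta_j}(\pi_j-\pi_{j+1}).
\]
Assumption~\ref{ass:steps} gives $1\le\eta_k/\eta_j\le j/k$. The first inequality
yields $\omega\ge1-\pi_{N+1}\ge1-e^{-\mu(N-k)\eta_N}$. The second, after summation
by parts, yields
\[
 \omega\le1+\frac1k\sum_{j=k+1}^N\pi_j=1+\frac{\omega}{a_k\nu}.
\]
Solving for $\omega$ proves the upper bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

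It suffices to prove the claim for $\eps\le1$, with $C\eps$ in place of $\eps$.
Define $\beta$ by $\log(e/\beta)=\eps^{-2}$, so $\beta\le\eps$. Choose $\lambda_0$ so
that $\E(\norm{g(x^\star,\xi)}-\lambda_0)_+^2\le\beta^2G^2/4$. Choose $r>0$ so that
the closed ball of radius $r$ around $x^\star$ is interior to $\cX$, and on this
ball
\begin{equation}\label{eq:local}
 \norm{\nabla F(x)-H(x-x^\star)}\le C\norm{x-x^\star}^2,\qquad
 \E\norm{g(x,\xi)-g(x^\star,\xi)}^2\le\beta^2G^2/4 .
\end{equation}
Fix $\lambda\ge\lambda_0$. The map $y\mapsto(\norm y-\lambda)_+$ is $1$-Lipschitz,
so on the same ball
\begin{equation}\label{eq:localtail}
 \E\norm{g(x,\xi)-\clip_\lambda(g(x,\xi))}^2\le\beta^2G^2 .
\end{equation}

Write $L=L_N$, $\Lambda=L+\log N$, and $k_0=\lceil\eps\sqrt{NL}\rceil$. Then
$k_0\to\infty$ and $k_0=o(N)$. All $o(\cdot)$ terms below are deterministic, with
$\eps$ and $\lambda$ fixed. Admissibility and $a_N=o(N^{1/5})$ imply
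\begin{equation}\label{eq:small}
 \frac{a_N^2\Lambda\log(N/L)}{\sqrt{NL}}\le
 \Bigl(\frac{a_N^5L}{N}\Bigr)^{2/5}\Bigl(\frac LN\Bigr)^{1/10}\log\frac NL
 +\frac{a_N^2\log^2N}{\sqrt N}\longrightarrow0 .
\end{equation}
In particular, $\Lambda=o(\sqrt{NL})$.

\paragraph{Step 1: localization.}
Apply Lemma~\ref{lem:last} with $\delta=e^{-L}/(3N)$ and take a union bound. On an
event $\mathcal E$ of probability at least $1-e^{-L}/3$,
\begin{equation}\label{eq:loc}
 \norm{e_k}\le C\eta_{k-1}\sqrt{k\Lambda}\le Ca_N\sqrt{\Lambda/k},
 \qquad k_0\le k\le N+1 .
\end{equation}
By \eqref{eq:small}, the right side is at most $r$ for large $N$. On $\mathcal E$
the points $x_{k+1}$, $k_0\le k\le N$, are therefore interior, and the projection is
inactive at these steps. Thus
\[
 e_{k+1}=(I-\eta_kH)e_k-\eta_k(R_k+z_k),\qquad R_k=\nabla F(x_k)-He_k .
\]

\paragraph{Step 2: the remainders.}
On $\mathcal E$, identity \eqref{eq:identity} gives
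\[
 NH(\bar x_N-x^\star)=H\sum_{k<k_0}e_k+P_{k_0}e_{k_0}
 -\sum_{k=k_0}^NW_kR_k-\sum_{k=k_0}^NW_kz_k .
\]
The first term has norm at most $C\eps\sqrt{NL}$ because $\cX$ is bounded. Since
$P_{k_0}=W_{k_0-1}/\eta_{k_0-1}$, Lemma~\ref{lem:weights} and \eqref{eq:loc} bound the
second by $C\sqrt{k_0\Lambda}=o(\sqrt{NL})$. By \eqref{eq:local}, \eqref{eq:loc}, and
\eqref{eq:small}, the third is at most
$Ca_N^2\Lambda(1+\log(N/k_0))=o(\sqrt{NL})$.

\paragraph{Step 3: the noise.}
Let $V_k=W_k\mathbf 1\{k\ge k_0\}$ and $\chi_k=\mathbf 1\{\norm{e_k}\le r\}$. On
$\mathcal E$ we have $\chi_kV_k=V_k$ for all $k\le N$. Hence
$\sum_{k=k_0}^NW_kz_k-\sum_{k=1}^Nu_k^\star=T_1+T_2$ on $\mathcal E$, where
\[
 T_1=\sum_{k=1}^N\chi_kV_k(z_k-u_k^\lambda),\qquad
 T_2=\sum_{k=1}^N\bigl[\chi_kV_k(u_k^\lambda-u_k^\star)+(V_k-I)u_k^\star\bigr].
\]
We bound $T_1$ and $T_2$ without conditioning on $\mathcal E$.

For each coordinate vector $v$, apply Theorem~\ref{thm:compare} with
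$v_k=\chi_kV_kv/2$ and $\delta=e^{-L}/(3d)$. These vectors are predictable and have
norm at most one, and \eqref{eq:tail} follows from \eqref{eq:localtail}. With
probability at least $1-e^{-L}/3$,
\[
 \norm{T_1}\le C\eps\sqrt{NL}+C\lambda\Lambda .
\]

The summands of $T_2$ are martingale differences of norm at most $10\lambda$. By
Lemma~\ref{lem:weights},
\[
 \sum_{k=1}^N\norm{V_k-I}^2\le k_0+\frac{4N}{(\mu a_{k_0})^2}
 +\sum_{k=1}^Ne^{-2\mu a_N(1-k/N)}=o(N).
\]
Clipping is nonexpansive, so \eqref{eq:local} gives
$\chi_k\E_{k-1}\norm{u_k^\lambda-u_k^\star}^2\le\beta^2G^2$. Also
$\E\norm{u_k^\star}^2\le G^2$. The conditional second moments of the summands
therefore add up to at most $C\eps^2N$ for large $N$. Freedman's inequality in each
coordinate gives, with probability at least $1-e^{-L}/3$,
\[
 \norm{T_2}\le C\eps\sqrt{NL}+C\lambda L .
\]
Since $\lambda L\le\lambda\Lambda=o(\sqrt{NL})$, the three steps prove the
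proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Z_N^\lambda=-N^{-1/2}H^{-1}\sum_{k\le N}u_k^\star$. This is a normalized sum of
bounded i.i.d.\ vectors. Its covariance $\Gamma_\lambda$ tends to $\Gamma$ as
$\lambda\to\infty$, by dominated convergence. Fix $\eps>0$ and $M\ge1$. The sequence
$(ML_N)$ is admissible, so Proposition~\ref{prop:linear}, applied with accuracy
$\mu\eps/\sqrt M$, gives
\begin{equation}\label{eq:equiv}
 \Pp\bigl(\norm{Z_N-Z_N^\lambda}>\eps\sqrt{L_N}\bigr)\le e^{-ML_N}
\end{equation}
for each $\lambda\ge\lambda_0(\eps,M)$ and all large $N$.

\emph{(i)} Use \eqref{eq:equiv} with the admissible sequence $L_N\equiv1$. For fixed
$\lambda$, $Z_N^\lambda\Longrightarrow\mathcal N(0,\Gamma_\lambda)$. Let $\psi$ be
$1$-Lipschitz with $|\psi|\le1$. Letting $N\to\infty$ and then $\lambda\to\infty$
gives $\limsup_N|\E\psi(Z_N)-\E\psi(Z)|\le\eps+2e^{-M}$. Since $\eps$ and $M$ are
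arbitrary, (i) follows.

\emph{(ii)} For large $\lambda$, $Z_N^\lambda/\sqrt{L_N}$ satisfies the large
deviation principle with rate
$\mathcal I_\lambda(y)=\frac12y^\top\Gamma_\lambda^{-1}y$. Moreover,
$\mathcal I_\lambda/\mathcal I\to1$ uniformly on $\R^d\setminus\{0\}$. Let $B^\eps$ be
the closed $\eps$-neighborhood of $B$. By \eqref{eq:equiv},
\[
 \limsup_N\frac{\log\Pp(Z_N\in\sqrt{L_N}B)}{L_N}
 \le-\min\Bigl\{\inf_{B^\eps}\mathcal I_\lambda,\,M\Bigr\}.
\]
Let $\lambda\to\infty$, then $M\to\infty$, then $\eps\to0$. The upper bound follows
because $\mathcal I$ has compact level sets.

For the lower bound, let $B$ contain the ball of radius $2\eps$ around $y$, and take
$M>\mathcal I(y)+1$. By \eqref{eq:equiv},
\[
 \Pp(Z_N\in\sqrt{L_N}B)\ge
 \Pp\bigl(\|Z_N^\lambda/\sqrt{L_N}-y\|<\eps\bigr)-e^{-ML_N}.
\]
For large $\lambda$, the right side is at least
$\exp(-L_N(\mathcal I_\lambda(y)+o(1)))$. Let $\lambda\to\infty$ and optimize over
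$y\in B^\circ$.

\emph{(iii)} It suffices to show that the ratio tends to one along every subsequence
on which $\delta_N\in[e^{-L_N},1/2]$ converges. If the limit is positive, this
follows from (i), since the distribution function of $\norm Z_*$ is continuous and
strictly increasing on $[0,\infty)$.

Suppose $\delta_N\to0$. Put $L_N'=\log(1/\delta_N)$ on the subsequence and
$L_N'=(N/a_N^5)^{1/2}$ elsewhere. Apart from finitely many terms, this sequence is
admissible, and it tends to infinity. Let $m=\min\{\mathcal I(y):\norm y_*=1\}$. By
(ii), for every $t>0$,
\[
 \Pp\bigl(\norm{Z_N}_*>t\sqrt{L_N'}\bigr)=\exp\bigl(-L_N'(mt^2+o(1))\bigr).
\]
The Gaussian vector $Z$ satisfies the same relation. Hence both quantiles are
asymptotic to $\sqrt{L_N'/m}$ along the subsequence. \qed

\section{The Lower Construction}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Let $\Pp(X>t)=e^2/(t\log t)^2$ for $t\ge e$, and
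put $\zeta=X-\E X$. This variable has finite variance. Assumption~\ref{ass:steps}
gives $\sum_k\eta_k^2<\infty$, so we can fix $A\ge\E X$ with
$A^2\ge64\Var(\zeta)\sum_k\eta_k^2$. Take
\[
 \cX=[-A,A],\qquad F(x)=x^2/2,\qquad g_k=x_k+\zeta_k,
\]
with independent copies $\zeta_k$ of $\zeta$. Assumption~\ref{ass:pr} holds.
Multiplying the domain, the noise, and the thresholds by a common factor multiplies
the iterates by that factor. We may therefore assume $\lambda_{\min}=2A$. Write
$\lambda_k=\lambda_{N,k}$. The positive constants $c,C$ below depend only on $A$, the
steps, and $C_0$, and $N$ is large.

\paragraph{Comparison with linear recursions.}
Since $\zeta_k\ge-A$, we have $g_k\ge-\lambda_k$, and clipping acts only from above.
Since $\eta_k\le1$, the projection acts only at $-A$. Thus
\[
 x_{k+1}=\max\bigl\{-A,\ (1-\eta_k)x_k-\eta_k\min\{\zeta_k,\lambda_k-x_k\}\bigr\}.
\]
Let $y_k^\pm=\min\{\zeta_k,\lambda_k\pm A\}$, $m_1^\pm=0$, and
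$m_{k+1}^\pm=(1-\eta_k)m_k^\pm-\eta_ky_k^\pm$. By induction, $x_k\ge m_k^+$ always,
and $x_k\le m_k^-$ for all $k\le N$ whenever $\min_{k\le N}m_k^-\ge-A$. Identity
\eqref{eq:identity} with $H=1$ gives
\begin{equation}\label{eq:sandwich}
 N\bar x_N\ge-\sum_{k=1}^NW_ky_k^+,\qquad
 N\bar x_N\le-\sum_{k=1}^NW_ky_k^-\quad\text{if }\min_{k\le N}m_k^-\ge-A .
\end{equation}
By Lemma~\ref{lem:weights}, $W_k\ge0$ for all $k$, $W_k\ge1/2$ for $k\le N/2$, and
$W_k\le2$ for $k\ge k_1$. The inequality $P_k\le1+P_{k+1}$ then gives $W_k\le C$ for
all $k$.

For each sign, the $y_k^\pm$ are independent, with variance at most $\Var\zeta$ and
mean $-B(\lambda_k\pm A)$. Here $B(\infty)=0$ and
\[
 B(t)=\E(\zeta-t)_+\asymp\frac1{t\log^2t},\qquad t\ge A .
\]
Since $\lambda_k+A\le3(\lambda_k-A)$, we have $B(\lambda_k-A)\le CB(\lambda_k+A)$.

\paragraph{Accuracy at $L=1$ forces large thresholds.}
Suppose $\Pp(|\bar x_N|>C_0/\sqrt N)\le1/e$; otherwise there is nothing to prove. The
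first inequality in \eqref{eq:sandwich} and Chebyshev's inequality give
$\sum_kW_kB(\lambda_k+A)\le C\sqrt N$. Hence
\begin{equation}\label{eq:bias}
 \sum_{k=1}^NW_kB(\lambda_k-A)\le C\sqrt N .
\end{equation}
So at least $N/10$ indices $k\in(N/4,N/2]$ satisfy $B(\lambda_k-A)\le C/\sqrt N$. For
these indices,
\[
 \lambda_k-A\ge t_N:=c\sqrt N/\log^2N .
\]

\paragraph{Large thresholds admit a large deviation.}
Let $L=\log^7N$, and choose a set $J$ of $\lfloor\frac13\log^6N\rfloor$ such indices.
Let $\mathcal E_1$ be the event that $\zeta_k\in[t_N,2t_N]$ for all $k\in J$. Then
$\Pp(\mathcal E_1)\ge N^{-2|J|}\ge e^{-2L/3}$, and on $\mathcal E_1$ we have
$y_k^-\in[t_N,2t_N]$ for $k\in J$. Let $\mathcal E_2$ be the event that
\[
 \sum_{k\notin J}W_ky_k^-\ge-C\sqrt N\qquad\text{and}\qquad
 \max_{n\le N}\Bigl|\sum_{k\le n,\,k\notin J}\eta_k(y_k^--\E y_k^-)\Bigr|\le\frac A4 .
\]
For large $C$, the first condition has probability at least $3/4$, by
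\eqref{eq:bias} and Chebyshev's inequality. So does the second, by Kolmogorov's
inequality and the choice of $A$. The events $\mathcal E_1$ and $\mathcal E_2$ are
independent, so $\Pp(\mathcal E_1\cap\mathcal E_2)\ge\frac12e^{-2L/3}>e^{-L}$.

We have $m_{n+1}^-=-\sum_{k\le n}\eta_ky_k^-\prod_{i=k+1}^n(1-\eta_i)$. The products
lie in $[0,1]$ and are nondecreasing in $k$, and $\E y_k^-\le0$. On
$\mathcal E_1\cap\mathcal E_2$, summation by parts therefore gives
\[
 m_{n+1}^-\ge-\frac A2-2t_N|J|\,\frac{4a_N}{N}\ge-A,\qquad n\le N,
\]
where we used $\eta_k\le4a_N/N$ for $k\in J$ and $a_N=o(N^{1/5})$. The second
inequality in \eqref{eq:sandwich} now applies and yields
\[
 N\bar x_N\le-\tfrac12|J|\,t_N+C\sqrt N\le-c\sqrt N\log^4N<-C_0\sqrt{NL}.
\]
This proves the claim for $L=\log^7N$. \qed

\end{document}
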